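# Limits of eigenvalue clustering in scaled BFGS methods with two parameters and exact line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** The two parameters of the scaled BFGS update are chosen to keep the Hessian approximations $B_k$ well conditioned. We determine how well this can be done, under exact line search and with $B_0=I$, on functions that are strongly convex with modulus 1 and have a $\kappa$-Lipschitz gradient. Let $n\ge4$ and $\kappa>1$. For every deterministic rule that computes the parameters from the iterates, their function values and their gradients, there is such a function on which the condition number of $B_k$ is at least a constant times $k^2$ for all $k$. The unscaled update has a matching upper bound, so no rule improves its worst-case order. Andrei's rule, which fixes the trace in order to cluster the eigenvalues, keeps the condition numbers bounded for $n=2,3$. For $n\ge4$ its worst case is exponential in $k$. Finally, for $n\ge4$ every rule fails to converge Q-linearly on some twice continuously differentiable function of the class. The examples depend on the rule, and $\kappa$ may be arbitrarily close to 1.

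**Keywords:** Unconstrained optimization · Scaled BFGS method · Condition number · Exact line search · Lower bounds

Mathematics Subject Classification: 65K05, 90C30, 90C53

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in\mathbb R^n,\quad n\ge2. \tag{1.1}$$

We assume that $f$ belongs to the class $\mathcal F_\kappa$ of differentiable functions that are strongly convex with modulus 1 and have a $\kappa$-Lipschitz gradient. Its minimizer and minimum are denoted by $x^*$ and $f^*$. Put $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The scaled BFGS method with two parameters is

$$x_{k+1}=x_k-\alpha_kH_kg_k,\qquad H_k=B_k^{-1}, \tag{1.2}$$

$$B_{k+1}=\delta_k\left[B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}\right]+\gamma_k\frac{y_ky_k^T}{y_k^Ts_k},\qquad \delta_k,\gamma_k>0. \tag{1.3}$$

Throughout, $B_0=I$, the stepsize $\alpha_k$ minimizes $f$ along the search line, and the method stops if $g_k=0$.

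Let $\operatorname{cond}(B_k)=\|B_k\|\|H_k\|$, and let $\theta_k$ be the angle between $g_k$ and $H_kg_k$. The quadratic upper and lower bounds for $f$ give the familiar estimates

$$\frac1{\kappa\operatorname{cond}(B_k)}\le\frac{\cos^2\theta_k}{\kappa}\le\frac{f_k-f_{k+1}}{f_k-f^*}\le\kappa\cos^2\theta_k. \tag{1.4}$$

A bound on the condition numbers therefore guarantees definite progress at every iteration.

This is the classical reason for scaling. Oren and Luenberger [10] introduced self-scaling to control the conditioning on quadratic functions, and Oren and Spedicato [11] derived optimally conditioned updates. Cheng and Li [4] and Andrei [2] scaled the third term of the update. In [1], Andrei also chose $\delta_k$ so that $\operatorname{tr}B_{k+1}=n$, with the aim of clustering the eigenvalues. Following [4], Theorem 4.1 of [1] states that

$$\operatorname{cond}(G^{1/2}H_kG^{1/2})\le\operatorname{cond}(G) \tag{1.5}$$

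on a strictly convex quadratic with Hessian $G$. Each step then has the guarantee of steepest descent. That paper ends by suggesting a search for other principles for selecting the parameters.

Less is known for nonquadratic functions. The analysis of standard BFGS works with traces and determinants in place of a bound on the condition number [3; 9, Section 6.4]. It gives rates over many iterations [6]. If the Hessian is Lipschitz continuous, the matrices and their inverses remain bounded and the convergence is Q-superlinear [3, 5, 12]. The closest negative results concern individual methods. Liu, Li and Wen [7] showed that the Q-order of BFGS with exact line search can equal one on a nearly quadratic function. Liu, Wang, Wen, Zhang and Yuan [8] showed that DFP can fail under Wolfe line searches. We know of no earlier growth bound for the condition number that applies to all scaling rules.

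In this paper we show that no scaling rule extends (1.5) beyond quadratics when $n\ge4$, even if the right side is replaced by an arbitrary constant. For every $\kappa>1$ the results on $\mathcal F_\kappa$ are as follows.

- For $n\ge4$, the best worst-case order of $\operatorname{cond}(B_k)$ over all deterministic scaling rules is $k^2$. The best guaranteed fraction of $f_k-f^*$ removed by iteration $k$ has order $k^{-2}$. Standard BFGS attains both orders.
- For the rule of [1], $\operatorname{cond}(B_k)$ is bounded when $n=2,3$, and its worst case is exponential in $k$ when $n\ge4$.
- For $n\ge4$, each rule fails to converge Q-linearly on some $C^2$ function in $\mathcal F_\kappa$.

Section 2 identifies a quantity that the parameters cannot change. Section 3 defines scaling rules and proves the upper bounds. Section 4 constructs gradients that increase this quantity. Section 5 turns them into objective functions and proves the lower bounds.

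## 2. The scaled BFGS update with two parameters under exact line search

Write $\hat v=v/\|v\|$, and define

$$u_k=\frac{H_kg_k}{\|H_kg_k\|},\qquad P_k=B_k-\frac{g_kg_k^T}{g_k^TH_kg_k},\qquad Q_k=H_k-\frac{H_kg_kg_k^TH_k}{g_k^TH_kg_k}.$$

The matrix $P_k$ is the bracket in (1.3). We have $0\preceq P_k\preceq B_k$ and $0\preceq Q_k\preceq H_k$, and the kernels are spanned by $u_k$ and $g_k$, respectively. Multiplication gives

$$P_kQ_k=I-\frac{g_ku_k^T}{g_k^Tu_k}. \tag{2.1}$$

Hence $\|P_kQ_k\|=1/\cos\theta_k$, $P_kQ_kP_k=P_k$ and $Q_kP_kQ_k=Q_k$. Also, $P_kQ_kv=v$ for $v\perp u_k$.

For a nonzero $v\perp u_k$, put

$$E_k(v)=P_k-\frac{vv^T}{v^TQ_kv},\qquad F_k(v)=Q_k-\frac{Q_kvv^TQ_k}{v^TQ_kv}.$$

The matrix $F_k(v)$ is positive semidefinite by the Cauchy–Schwarz inequality, and so is $E_k(v)=P_kF_k(v)P_k$. The latter annihilates the independent vectors $u_k$ and $Q_kv$, so its rank is at most $n-2$.

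The inverse of (1.3) is

$$H_{k+1}=\frac1{\delta_k}V_kQ_kV_k^T+\frac{s_ks_k^T}{\gamma_k\,y_k^Ts_k},\qquad V_k=I-\frac{s_ky_k^T}{y_k^Ts_k}. \tag{2.2}$$

The usual formula has $H_k$ in place of $Q_k$. The two agree because $V_ks_k=0$.

**Proposition 2.1.** *Let $0\ne g_{k+1}\perp u_k$. Then $u_{k+1}$ is a positive multiple of $V_kQ_kg_{k+1}$, and $y_k\perp u_{k+1}$. Moreover,*

$$P_{k+1}=\delta_kE_k(g_{k+1})+\gamma_k\frac{y_ky_k^T}{y_k^Ts_k},\qquad Q_{k+1}=\frac{F_k(g_{k+1})}{\delta_k}+\frac{s_ks_k^T}{\gamma_k\,y_k^Ts_k}, \tag{2.3}$$

$$Q_{k+1}y_k=\frac{s_k}{\gamma_k},\qquad E_{k+1}(y_k)=\delta_kE_k(g_{k+1}),\qquad F_{k+1}(y_k)=\frac{F_k(g_{k+1})}{\delta_k}. \tag{2.4}$$

*Proof.* Since $s_k^Tg_{k+1}=0$, formula (2.2) gives

$$H_{k+1}g_{k+1}=\delta_k^{-1}V_kQ_kg_{k+1},\qquad g_{k+1}^TH_{k+1}g_{k+1}=\delta_k^{-1}g_{k+1}^TQ_kg_{k+1}.$$

Together with $y_k^TV_k=0$, this proves the assertions about $u_{k+1}$ and the formula for $P_{k+1}$. It also gives the formula for $Q_{k+1}$ with $V_kFV_k^T$ in place of $F=F_k(g_{k+1})$. But $Fg_k=Fg_{k+1}=0$, so $Fy_k=0$ and $V_kFV_k^T=F$.

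Multiplying $Q_{k+1}$ by $y_k$ gives the first identity in (2.4). The other two follow by substitution. ■

Identities of this kind underlie Dixon's equivalence theorem [5]. The consequence we need is that, for fixed vectors $a$ and $b$, the product $(a^TEa)(b^TFb)$ passes through (2.4) unchanged, whatever $\delta_k$ and $\gamma_k$ are.

## 3. Selection of the scaling parameters

A *scaling rule* is any map that assigns positive numbers $\delta_k,\gamma_k$ to the list $(x_j,f_j,g_j)_{0\le j\le k+1}$. It may depend on $n$ and $\kappa$, and it need not be continuous. The list determines $B_k$, so rules that use the full spectrum of $B_k$ are included.

For $f\in\mathcal F_\kappa$ we use the standard inequalities

$$\|s_k\|^2\le y_k^Ts_k\le\|y_k\|^2\le\kappa\,y_k^Ts_k,\qquad \|V_k\|^2=(\hat y_k^T\hat s_k)^{-2}\le\kappa. \tag{3.1}$$

1\) *Standard BFGS and scaling of the third term* ([2, 4]). These rules are covered by a general estimate.

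**Proposition 3.1.** *Let $f\in\mathcal F_\kappa$ and $w_j=\gamma_j/(\delta_0\cdots\delta_j)$. Then*

$$\operatorname{cond}(B_k)\le\kappa^2\Big(1+\sum_{j<k}w_j\Big)\Big(1+\sum_{j<k}w_j^{-1}\Big).$$

*In particular, standard BFGS satisfies $\operatorname{cond}(B_k)\le\kappa^2(k+1)^2$.*

*Proof.* After dividing $B_{j+1}$ by $\delta_0\cdots\delta_j$, we may assume that $\delta_j=1$ and $\gamma_j=w_j$. By (1.3), (2.2), (2.3) and (3.1),

$$\|B_{j+1}\|\le\|B_j\|+\kappa w_j,\qquad \|Q_{j+1}\|\le\|Q_j\|+w_j^{-1},\qquad \|H_{j+1}\|\le\kappa\|Q_j\|+w_j^{-1}.$$

The result follows by summation. ■

The rules of [2, 4] have $\delta_k=1$ and, in our setting, $\gamma_k\in[1/\kappa,1]$. They too satisfy $\operatorname{cond}(B_k)=O(k^2)$.

2\) *Fixing the trace* (Andrei [1]). This rule is

$$\gamma_k=\min\left\{\frac{y_k^Ts_k}{\|y_k\|^2+|s_k^Tg_{k+1}|},1\right\},\qquad \delta_k=\frac{n-\gamma_k\|y_k\|^2/y_k^Ts_k}{n-\|B_ks_k\|^2/s_k^TB_ks_k}. \tag{3.2}$$

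It keeps $\operatorname{tr}B_k=n$. When $s_k^Tg_{k+1}=0$ and $y_k^Ts_k\le\|y_k\|^2$, it becomes

$$\gamma_k=\frac{y_k^Ts_k}{\|y_k\|^2},\qquad B_{k+1}=\delta_kP_k+\hat y_k\hat y_k^T,\qquad \delta_k=\frac{n-1}{\operatorname{tr}P_k}\ge\frac{n-1}n. \tag{3.3}$$

**Proposition 3.2.** *For $f\in\mathcal F_\kappa$, rule (3.2) satisfies*

$$\operatorname{cond}(B_k)\le\kappa^2n^2\Big(\frac n{n-1}\Big)^k.$$

*If $n=2$ or $n=3$, then $\operatorname{cond}(B_k)\le54\kappa^3$ for all $k$.*

*Proof.* We have $\|B_k\|\le n$ and

$$\|Q_{k+1}\|\le\|Q_k\|/\delta_k+\kappa,\qquad \|H_{k+1}\|\le\kappa\big(\|Q_k\|/\delta_k+1\big). \tag{3.4}$$

By induction, $\|Q_k\|+\kappa(n-1)\le\kappa n\,(n/(n-1))^k$. This gives the first bound.

Let $\pi_k$ be the product of the nonzero eigenvalues of $P_k$. Then

$$\det B_{k+1}=\delta_k^{n-1}\pi_k(\hat y_k^T\hat s_k)^2\ge\delta_k^{n-1}\pi_k/\kappa.$$

For $n=2$ we have $\delta_k\pi_k=1$, so $\operatorname{cond}(B_{k+1})\le4\kappa$.

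For $n=3$ we prove $\|Q_k\|\le11\kappa^2$ by induction. If $\operatorname{tr}P_k\le3/2$, then $\delta_k\ge4/3$ and (3.4) gives the inductive step.

Otherwise we claim that $\pi_k\ge1/(2\kappa)$. This is clear for $k=0$. For $k\ge1$, (2.3) gives $P_k=zz^T+\hat y_{k-1}\hat y_{k-1}^T$ with $z\perp s_{k-1}$ and $\|z\|^2>1/2$. The squared sine of the angle between $z$ and $y_{k-1}$ is at least $1/\kappa$, which proves the claim. Thus $\det B_{k+1}\ge2/(9\kappa^2)$. The two largest eigenvalues of $B_{k+1}$ have product at most $9/4$, so $\|Q_{k+1}\|\le\|H_{k+1}\|\le11\kappa^2$.

Finally, (3.4) gives $\|H_k\|\le18\kappa^3$. ■

## 4. Construction of the gradients

Fix a scaling rule, $n\ge4$ and $1<\kappa\le2$, and put $\mu=(1+\kappa)/2$. We generate the data first and the function afterwards.

Start with $x_0=0$, $f_0=0$ and a unit vector $g_0$. At iteration $k$ choose a nonzero $g_{k+1}\perp u_k$, and set

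$$s_k=-\frac{\|y_k\|}\mu u_k,\qquad x_{k+1}=x_k+s_k,\qquad f_{k+1}=f_k+\tfrac12g_k^Ts_k. \tag{4.1}$$

Then $0<y_k^Ts_k\le\|y_k\|^2$. The rule supplies $\delta_k$ and $\gamma_k$, and Proposition 2.1 applies.

All gradients are chosen in a fixed subspace $\mathbb R^4\subset\mathbb R^n$, which every $B_k$ leaves invariant. From now on $P_k$ and $Q_k$ denote the restrictions to this subspace. Put

$$K_k=\|P_k\|\|Q_k\|\le\operatorname{cond}(B_k).$$

The construction has one parameter $\omega>0$, which is smaller than a suitable absolute constant. All constants in $O(\cdot)$ are absolute. In particular, they do not depend on $k$, on the rule or on the eigenvalues of $B_k$.

The first two steps separate the eigenvalues slightly. Note that $B_0=I$ gives $\theta_0=0$.

**Proposition 4.1.** *For any positive definite $B_0$ with $\theta_0=0$, one can choose $g_1$ and $g_2$ so that*

$$\|g_1\|\le\omega\|g_0\|,\qquad\|g_2\|\le\omega\|g_1\|,\qquad\theta_1,\theta_2\le\omega,\qquad K_2\ge1+3\omega/2.$$

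*Proof.* Complete $e_1=\hat g_0=u_0$ to an orthonormal eigenbasis $e_1,\dots,e_4$ of $P_0$. Choose $g_1=\omega\|g_0\|e_2$ and $g_2=\omega^2\|g_1\|e_3$.

By (2.3), $P_1$ is a positive combination of $e_3e_3^T$, $e_4e_4^T$ and $y_0y_0^T$. Hence $u_1$ is parallel to $e_2+\omega e_1$, and $g_2\perp u_1$. Likewise, $P_2$ is a positive combination of $e_4e_4^T$, $y_0y_0^T$ and $y_1y_1^T$. Hence $u_2$ is parallel to $e_3+\omega^2e_2+\omega^3e_1$. This proves the bounds on the angles.

Let $t=|\hat y_0^T\hat y_1|=\omega+O(\omega^3)$. On the span of $y_0$ and $y_1$, the matrix $P_2$ satisfies $4\det/\operatorname{tr}^2\le1-t^2$. Its two eigenvalues there have ratio at least $(1+t)/(1-t)$. If $P_2v=\nu v$ with $\nu>0$ and $\|v\|=1$, then (2.1) gives $v^TQ_2v=1/\nu$. So $K_2$ is at least this ratio. ■

A pair of unit vectors $(a,b)$ is called *fitted* at iteration $k$ if

$$a^TP_ka\ge(1-\omega^4)\|P_k\|,\qquad b^TQ_kb\ge(1-\omega^4)\|Q_k\|,\qquad |a^Tb|\le2\omega. \tag{4.2}$$

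**Proposition 4.2.** *Let $\theta_k\le\omega$ and $K_k\ge1+\omega$. Then unit eigenvectors $a$ and $b$ for the largest eigenvalues of $P_k$ and $Q_k$ form a fitted pair.*

*Proof.* We have $a\perp u_k$ and $b\perp g_k$. Multiplying (2.1) by $a^T$ and $b$ gives

$$(K_k-1)|a^Tb|\le\sin^2\theta_k/\cos\theta_k\le2\omega^2.\qquad■$$

**The regular step.** Suppose that $\theta_k\le\omega$ and that $(a,b)$ is fitted. Write $P,Q,u,g$ for $P_k,Q_k,u_k,\hat g_k$. Since $(\|P\|I-P)^2\preceq\|P\|(\|P\|I-P)$, and similarly for $Q$,

$$\left\|\frac{Pa}{\|P\|}-a\right\|\le\omega^2,\qquad\left\|\frac{Qb}{\|Q\|}-b\right\|\le\omega^2. \tag{4.3}$$

Consequently $|a^Tu|,|b^Tg|\le\omega^2$ and $|a^Tg|,|b^Tu|\le2\omega$.

Choose a unit vector $v$ orthogonal to $u$, $a$ and $Qb$, with $g^Tv\ge0$. Since $v\perp u$, we have $g^Tv\le\omega$. Write $Qv=\lambda h$ with $\lambda>0$ and $\|h\|=1$. Then $Ph=v/\lambda$, and so

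$$1/\|P\|\le\lambda\le\|Q\|. \tag{4.4}$$

As $a^TPh=b^TQv=0$, (4.3) gives $|a^Th|,|b^Tv|\le\omega^2$. Thus the Gram matrix of $a,b,u,v$ is $I+O(\omega)$. The vector $h$ is orthogonal to $g$ and $b$, so its inner products with $a,b,u$ are $O(\omega)$. Since $v^Th>0$ and the dimension is four,

$$h=v+O(\omega).$$

Define a linear map on $u^\perp$, and two vectors in $u^\perp$, by

$$Tz=\left(a^Tz,\ \frac{b^TQz}\lambda\right),\qquad v_1=\frac{Pa}{a^TPa},\qquad v_2=\frac{\lambda PQb}{b^TQb}.$$

By (2.1), (4.2) and (4.4), the four vectors $v_1,v_2,Qv_1/\lambda,Qv_2/\lambda$ have norm $O(1)$. Also $a^TPQb=O(\omega)$. Therefore

$$Tv=0,\qquad Tv_1=(1,O(\omega)),\qquad Tv_2=(O(\omega),1).$$

It follows that $v,v_1,v_2$ is a basis of $u^\perp$. If $t$ is the coefficient of $v$ in a vector $z\perp u$, then

$$z=tv+O(\|Tz\|),\qquad Qz/\lambda=th+O(\|Tz\|). \tag{4.5}$$

Let $z$ be the vector with $t=1$ and $Tz=\big((-1)^k\omega^3,\ \omega^3\big)$. The *regular step* is the choice

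$$g_{k+1}=r_k\|g_k\|z,\qquad r_k=\frac{g^Tz+\omega^2}{\|z\|^2}. \tag{4.6}$$

By (4.5), $\omega^2/2\le r_k\le3\omega/2$. We associate with this step the numbers

$$X_k=a^TE_k(g_{k+1})a,\qquad Y_k=b^TF_k(g_{k+1})b,\qquad \Phi_k=\sqrt{X_kY_k}\le\sqrt{K_k}.$$

**Proposition 4.3.** *A regular step satisfies $\|g_{k+1}\|\le2\omega\|g_k\|$ and $\theta_{k+1}\le\omega$. Moreover,*

$$X_k\ge(1-2\omega^6)\,a^TP_ka,\qquad Y_k\ge(1-2\omega^6)\,b^TQ_kb, \tag{4.7}$$

$$a^T\hat y_k=\big((-1)^kr_k\omega^3-a^T\hat g_k\big)\big(1+O(\omega r_k)\big), \tag{4.8}$$

$$b^Tu_{k+1}=\big(\omega^3+r_k(1+O(\omega))\,b^Tu_k\big)\big(1+O(\omega r_k)\big). \tag{4.9}$$

*Proof.* The bound on $\|g_{k+1}\|$ follows from (4.6). By (4.5),

$$z^TQz=\lambda\,v^Th\,(1+O(\omega^3))=\lambda(1+O(\omega)). \tag{4.10}$$

We have $X_k=a^TPa-\omega^6/z^TQz$ and $Y_k=b^TQb-\lambda^2\omega^6/z^TQz$. So (4.7) follows from (4.2) and (4.4).

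Put $\bar y=y_k/\|g_k\|=r_kz-g$. Its norm is $1+O(\omega r_k)$, which gives (4.8).

By Proposition 2.1, $u_{k+1}$ is the normalization of

$$\bar u=\frac{Qz}\lambda+r_k\frac{z^TQz}{\lambda\,g^Tu}\,u.$$

The first term is $h+O(\omega^3)$, and the coefficient of $u$ is $r_k(1+O(\omega))$. Since $h^Tu=O(\omega)$ and $\omega^3=O(\omega r_k)$, we get $\|\bar u\|=1+O(\omega r_k)$. This gives (4.9).

Finally, $\bar y^T\bar u=0$ and $\bar y^Tz=\omega^2$. Thus both $\bar u$ and $z$ have inner products $O(\omega^2)$ with each of $a,b,\bar y$. These three vectors have Gram matrix $I+O(\omega)$. Hence $\bar u$ and $z$ lie within $O(\omega^2)$ of the line orthogonal to them. As $z^T\bar u>0$, we obtain $\theta_{k+1}=O(\omega^2)\le\omega$. ■

The next proposition is the main step. The signs in $Tz$ were chosen so that each update adds slightly more along $a$ and $b$ than the following update removes.

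**Proposition 4.4.** *Suppose that iterations $k-5,\dots,k$ are regular steps with the same pair $(a,b)$. Then*

$$X_k\ge\delta_{k-1}X_{k-1}+\frac{\omega^8}{4\lambda},\qquad Y_k\ge\frac{Y_{k-1}}{\delta_{k-1}}+\frac{\lambda\omega^8}4, \tag{4.11}$$

*where $\lambda$ is the number used at iteration $k$. It satisfies $\lambda=(1+O(\omega))\,\hat y_{k-1}^TQ_k\hat y_{k-1}$. Consequently,*

$$\Phi_k\ge\Phi_{k-1}+\omega^8/4. \tag{4.12}$$

*Proof.* Iteration $k-2$ gives $a^T\hat g_{k-1}=(-1)^{k-2}\omega^3(1+O(\omega^3))$. Hence, by (4.8),

$$|a^T\hat y_{k-1}|=\omega^3\big(1+r_{k-1}+O(\omega r_{k-1})\big).$$

Starting from $b^Tu_{k-5}=O(\omega)$, four applications of (4.9) give

$$b^Tu_{k-4}=O(\omega^2),\qquad b^Tu_{k-3}=O(\omega^3),\qquad b^Tu_{k-2}=\omega^3(1+O(\omega)),$$

$$b^Tu_{k-1}=\omega^3\big(1+r_{k-2}+O(\omega r_{k-2})\big).$$

Therefore

$$|a^T\hat y_{k-1}|,\ |b^Tu_{k-1}|\in\big[\omega^3(1+\omega^2/4),\ 2\omega^3\big]. \tag{4.13}$$

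Now use the notation of iteration $k$, and let $z_0=\hat y_{k-1}$. By Proposition 2.1, $z_0\perp u$ and $Qz_0=-\lambda_0u_{k-1}$ for some $\lambda_0>0$. By (4.13), $\|Tz_0\|=O(\omega^3(1+\lambda_0/\lambda))$. Apply (4.5) to $z_0$ and take norms:

$$1=|t|+O(\|Tz_0\|),\qquad \lambda_0/\lambda=|t|+O(\|Tz_0\|).$$

It follows that both $\lambda_0/\lambda$ and $|t|$ equal $1+O(\omega^3)$. By (4.5) and (4.10),

$$z_0^TQz_0=(1+O(\omega^3))\,z^TQz=\lambda(1+O(\omega)).$$

By (2.4), $\delta_{k-1}X_{k-1}=a^TE_k(z_0)a$ and $Y_{k-1}/\delta_{k-1}=b^TF_k(z_0)b$. Hence

$$X_k-\delta_{k-1}X_{k-1}=\frac{(a^Tz_0)^2}{z_0^TQz_0}-\frac{\omega^6}{z^TQz}\ge\frac{\omega^6}{z^TQz}\Big(\frac{\omega^2}2-O(\omega^3)\Big),$$

$$Y_k-\frac{Y_{k-1}}{\delta_{k-1}}=\frac{\lambda_0^2(b^Tu_{k-1})^2}{z_0^TQz_0}-\frac{\lambda^2\omega^6}{z^TQz}\ge\frac{\lambda^2\omega^6}{z^TQz}\Big(\frac{\omega^2}2-O(\omega^3)\Big).$$

This proves (4.11). The Cauchy–Schwarz inequality gives (4.12), from which both $\delta_{k-1}$ and $\lambda$ have cancelled. ■

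The complete construction is as follows.

---

**Generation of the gradients**

1. Choose $g_1$ and $g_2$ as in Proposition 4.1. Set $k=2$.
2. Let $a$ and $b$ be unit eigenvectors for the largest eigenvalues of $P_k$ and $Q_k$.
3. Take the regular step (4.6). Apply (4.1), the scaling rule and (1.3). Increase $k$ by one.
4. If $(a,b)$ is still fitted, return to step 3. Otherwise return to step 2.

---

**Proposition 4.5.** *The construction continues indefinitely, with $\theta_k\le\omega$ and $0<\|g_{k+1}\|\le2\omega\|g_k\|$. Put $c=\omega^8/16$. For all $k\ge2$ we have $K_k\ge(ck)^2$. For rule (3.2) we also have $K_k\ge\frac12e^{ck/n}$.*

*Proof.* Call the iterations between consecutive visits to step 2 a *period*. We show inductively that $\Phi_k^2\ge1+\omega$. For the pair used at iteration $k-1$, (2.3) gives

$$(a^TP_ka)(b^TQ_kb)\ge\Phi_{k-1}^2.$$

If the pair is retained, (4.7) gives $\Phi_k\ge(1-2\omega^6)\Phi_{k-1}$.

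If it is replaced, one of the first two inequalities in (4.2) has failed. Then $K_k\ge\Phi_{k-1}^2/(1-\omega^4)$. Proposition 4.2 shows that the new pair is fitted, and (4.7) gives $\Phi_k\ge(1-2\omega^6)\sqrt{K_k}$.

Thus, at each of the first five iterations of a period that starts at $k_0>2$,

$$\Phi_k\ge(1-2\omega^6)^5(1-\omega^4)^{-1/2}\Phi_{k_0-1}\ge(1+\omega^4/4)\Phi_{k_0-1}. \tag{4.14}$$

In the first period, Propositions 4.1 and 4.2 give instead

$$\Phi_k^2\ge(1-2\omega^6)^{10}(1+3\omega/2)\ge1+\omega.$$

At every later iteration of any period, (4.12) applies. This completes the induction.

The gain in (4.14) exceeds five times the gain in (4.12). Hence $\Phi_k\ge1+(k-6)\omega^8/4\ge ck$.

For rule (3.2), formulas (2.4) and (3.3) give $\hat y_{k-1}^TQ_k\hat y_{k-1}=1$. So $\lambda\le2$ in (4.11). Also $\delta_{k-1}X_{k-1}\le\|P_k\|\le n$. Therefore (4.11) gives

$$\Phi_k^2\ge\Big(1+\frac{\omega^8}{8n}\Big)\Phi_{k-1}^2\ge e^{c/n}\Phi_{k-1}^2.$$

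Again (4.14) supplies more than five such factors. Thus $\Phi_k^2\ge e^{c(k-6)/n}\ge\frac12e^{ck/n}$. ■

## 5. Lower bounds for the scaled BFGS update with two parameters

In this section $n\ge4$ and $\kappa>1$, and a scaling rule is fixed. The constant $c>0$ depends only on $\kappa$. Since $\mathcal F_\kappa$ increases with $\kappa$, we may assume $\kappa\le2$ in the proofs.

**Theorem 5.1.** *There is an $f\in\mathcal F_\kappa$, infinitely differentiable away from $x^*$, for which the method started at $x_0=0$ never terminates and*

$$\operatorname{cond}(B_k)\ge(ck)^2\qquad\text{for all }k.$$

*If the rule is (3.2), then also $\operatorname{cond}(B_k)\ge\frac12e^{ck/n}$ for all $k$.*

*Proof.* Take the data of Proposition 4.5. We interpolate them by local corrections of a quadratic, a device also used in [7, 8].

Since $\theta_k\le\omega$ and $\|g_{k+1}\|\le2\omega\|g_k\|$, (4.1) gives

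$$\mu s_k-y_k=O(\omega\|g_k\|). \tag{5.1}$$

The limits $x^*=\lim x_k$ and $f^*=\lim f_k$ exist. Define the residuals

$$\rho_k=g_k-\mu(x_k-x^*),\qquad \varphi_k=f_k-f^*-\frac\mu2\|x_k-x^*\|^2.$$

As $f_{j+1}-f_j=\frac12(g_j+g_{j+1})^Ts_j$, we have

$$\rho_k=\sum_{j\ge k}(\mu s_j-y_j),\qquad \varphi_k=-\frac12\sum_{j\ge k}(\rho_j+\rho_{j+1})^Ts_j. \tag{5.2}$$

Hence $\rho_k=O(\omega\|g_k\|)$ and $\varphi_k=O(\omega\|g_k\|^2)$. In particular, $\|x_k-x^*\|=(1+O(\omega))\|g_k\|/\mu$, and so

$$R_k:=\tfrac13\inf_{j\ne k}\|x_j-x_k\|\ge\|g_k\|/5.$$

Fix a smooth radial function $\chi$ that is supported in the open unit ball and equals 1 near the origin. Put

$$f(x)=f^*+\frac\mu2\|x-x^*\|^2+\sum_k\chi\Big(\frac{x-x_k}{R_k}\Big)\big(\varphi_k+\rho_k^T(x-x_k)\big). \tag{5.3}$$

The supports of the terms are disjoint, avoid $x^*$, and accumulate only at $x^*$. The Hessian of the $k$th term has norm

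$$O\big(\|\rho_k\|/R_k+|\varphi_k|/R_k^2\big)=O(\omega). \tag{5.4}$$

Choose $\omega$ to be a small absolute multiple of $\kappa-1$. Then every partial sum of (5.3) has its Hessian between $I$ and $\kappa I$. The series and its gradient converge uniformly, so $f\in\mathcal F_\kappa$. Its minimizer is $x^*$.

We have $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$. Also, $s_k$ is a positive multiple of $-H_kg_k$, and $g_{k+1}^Ts_k=0$. So $x_{k+1}$ is the unique minimizer on the search line. By induction, the method applied to $f$ reproduces the data, including the parameters chosen by the rule.

Proposition 4.5 gives the bounds for $k\ge2$. They are trivial for $k=0,1$. ■

The large condition numbers also affect the search directions.

**Theorem 5.2.** *For every $N\ge3$ there is an infinitely differentiable $f\in\mathcal F_\kappa$ for which the method started at $x_0=0$ satisfies*

$$\frac{f_N-f_{N+1}}{f_N-f^*}\le\kappa\cos^2\theta_N\le\frac{9\kappa}{c^2(N-1)^2}.$$

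*If the rule is (3.2), the last expression can be replaced by $18\kappa\,e^{-c(N-1)/n}$.*

*Proof.* Follow the construction until $B_{N-1}$ has been formed. Write $P,Q,u$ for $P_{N-1},Q_{N-1},u_{N-1}$. Let $P^+$ be the pseudoinverse, and put $K=\|P\|\|P^+\|$. Since $Q=(QP)P^+(PQ)$, we have $K\ge K_{N-1}\cos^2\theta_{N-1}$.

Let $e_+$ and $e_-$ be orthonormal eigenvectors of $P$ for its largest and its smallest positive eigenvalue. Put $v=e_++K^{-1/2}e_-$, and choose $g_N=\omega\|g_{N-1}\|\hat v$.

By Proposition 2.1, $u_N$ is proportional to $Qv$ plus a multiple of $u$. The orthogonal projection of that vector on $u^\perp$ is $P^+v$, because $PQv=v$. Hence

$$\cos\theta_N\le\frac{v^TP^+v}{\|v\|\|P^+v\|}\le\frac2{\sqrt K}\le\frac3{\sqrt{K_{N-1}}}. \tag{5.5}$$

Set $x^*=x_N-g_N/\mu$ and $f^*=f_N-\|g_N\|^2/(2\mu)$, so that $\rho_N=0$ and $\varphi_N=0$. The proof of Theorem 5.1 now applies to the points $x_0,\dots,x_N$, with the sums in (5.2) and (5.3) restricted to indices below $N$. The resulting function is infinitely differentiable. The bounds follow from (1.4), (5.5) and Proposition 4.5. ■

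By (1.4) and Proposition 3.1, standard BFGS removes at least the fraction $\kappa^{-3}(N+1)^{-2}$ of the gap at iteration $N$. The polynomial orders in both theorems are therefore sharp. Steepest descent removes at least the fraction $1/\kappa$ at every iteration, and here this may be arbitrarily close to 1.

Poor steps can also occur infinitely often on a single function with a continuous Hessian.

**Theorem 5.3.** *There is a twice continuously differentiable $f\in\mathcal F_\kappa$ for which the method started at $x_0=0$ satisfies, along an infinite subsequence,*

$$\cos\theta_k\to0,\qquad \frac{f_{k+1}-f^*}{f_k-f^*}\to1,\qquad \frac{\|x_{k+1}-x^*\|}{\|x_k-x^*\|}\to1.$$

*In particular, neither the function values nor the iterates converge Q-linearly.*

*Proof.* We generate the data in stages. Stage $i$ has a parameter $\omega_i$ and begins at an iteration with $\theta_k=0$. Since Proposition 4.1 allows any positive definite initial matrix, the construction of Section 4 can be started there. Run it until $K_k\ge16i^2$, and then take the step of Theorem 5.2. By (5.5), we reach an index $p$ with $\cos\theta_p\le3/(4i)$.

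From iteration $p$ on, and as long as $\theta_k\ne0$, choose

$$g_{k+1}=g_k-(g_k^Tu_k)u_k.$$

For these steps $y_k=\mu s_k$. The usual induction for quadratic termination, using (2.2), shows that $H_ky_j$ is parallel to $s_j$ and $g_k\perp s_j$ for $p\le j<k$. The steps are therefore mutually orthogonal, and they are orthogonal to the nonzero current gradient. After at most three of them we reach an index $q$ with $\theta_q=0$. Stage $i+1$ begins there.

For $p\le k\le q$, the point $\bar x=x_k-g_k/\mu$ does not depend on $k$, and $\|g_k\|$ strictly decreases. Hence $x_p,\dots,x_q,\bar x$ are distinct. Let $D$ be their least mutual distance, so that $D\le\|g_p\|$. Choose

$$\omega_{i+1}=\frac{\omega_iD^2}{2\|g_p\|^2}\le\frac{\omega_i}2.$$

Define $f$ by (5.3). The steps from $p$ to $q$ contribute nothing to the first sum in (5.2). All other steps of stage $i$ satisfy (5.1) with $\omega_i$. So, for $k$ in stage $i$ and outside the ranges $[p,q]$, the bound (5.4) is $O(\omega_i)$, as before.

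For $p\le k\le q$, (5.2) gives

$$\rho_k=O(\omega_{i+1}\|g_p\|)=O(\omega_iD),\qquad \varphi_k=O(\omega_{i+1}\|g_p\|^2)=O(\omega_iD^2).$$

All iterates after $x_q$ lie within $O(\omega_iD)$ of $\bar x$. All iterates before $x_p$ lie at distance at least $\|g_p\|/(2\omega_i)$ from it. Thus $R_k\ge D/4$, and (5.4) is again $O(\omega_i)$.

The terms of (5.3) have disjoint supports, and their $C^2$ norms tend to zero. So $f\in C^2$, and $f\in\mathcal F_\kappa$ if $\omega_1$ is small. The method reproduces the data, as in Theorem 5.1.

Along the indices $p$ we have $\cos\theta_p\to0$. The limit for the function values follows from (1.4). Finally, $\|s_p\|^2\le y_p^Ts_p=-g_p^Ts_p$ gives $\|s_p\|\le\kappa\|x_p-x^*\|\cos\theta_p$. This proves the last limit. ■

**Remark 5.1.** If $I\preceq G\preceq\kappa I$, then $\operatorname{cond}(G^{1/2}H_kG^{1/2})\ge\operatorname{cond}(B_k)/\kappa$. So Theorem 5.1 excludes an analogue of (1.5) with any pointwise or averaged Hessian as $G$.

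The theorem also shows that the products $\delta_0\cdots\delta_k$ of rule (3.2) need not stay between two positive constants. If they did, Proposition 3.1 would give $\operatorname{cond}(B_k)=O(k^2)$. Hence Proposition 5.1 of [1] cannot hold with constants independent of $k$. This does not contradict global convergence, since all our examples converge.

**Remark 5.2.** Under exact line search, a Broyden parameter only adds a multiple of $g_{k+1}g_{k+1}^T$ to $B_{k+1}$. If positive definiteness is preserved, this leaves $u_{k+1}$, $P_{k+1}$ and $Q_{k+1}$ unchanged. The lower bounds stated for all rules therefore hold for the whole self-scaling Broyden family, including the optimally conditioned updates of [11].

**Remark 5.3.** By (4.1), the steps in Theorems 5.1 and 5.3 satisfy the strong Wolfe conditions with any curvature constant and any sufficient decrease constant at most $1/2$. So these are also admissible Wolfe runs. The upper bounds of Section 3 are proved only for exact line search.

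## 6. Conclusions

Under exact line search and in four or more variables, no deterministic scaling rule keeps the eigenvalues of the BFGS matrices clustered on all of $\mathcal F_\kappa$, however close $\kappa$ is to 1. The least worst-case growth of the condition number is quadratic in the iteration count, and the unscaled update already attains it. Fixing the trace gives bounded condition numbers in two and three variables, but makes the worst case exponential from four variables on.

These results concern conditioning and individual iterations. They give no lower bound on the total number of iterations, and they are compatible with the numerical gains reported in [1]. The constant $c$ obtained here has order $(\kappa-1)^8$ as $\kappa\to1$, and we have not tried to optimize it. We also leave open whether some rule attains the order $k^2$ for all Wolfe steps.
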